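# A Short Proof of the Competitive Ratio for Predictive Online Control of Federated Learning with Edge Provisioning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin, Jiao, Qian, Zhang and Lu control federated learning over cloud-edge networks by lazy switching, randomized rounding and online price prediction. Their main theorem bounds the expected competitive ratio by $\epsilon_2\epsilon_3+\mathcal O(T^{2(\epsilon_1-1)})$. We give a short proof for the same algorithms, with no analysis of fractional solutions, rounding, switching phases or regret. It consists of a one-step recursion for the prediction error and a comparison of costs within one epoch. The bound holds on every run. We keep the original assumptions of bounded prices, bounded gradients and sublinear drift. We also state two conditions that the original argument uses tacitly: a normalization of costs, and a lower bound on the partly unspecified constant $\epsilon_3$.**

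## I. Introduction

A provider that runs federated learning at the network edge repeatedly decides which edges to activate, where to send users' data, and how accurately to train locally. Activating an edge has a cost, and transfer prices are revealed only after the decisions are made. Jin et al. [1] proposed an online controller for this problem and bounded its cost against the offline optimum. An analysis of their controller meets three difficulties.

First, the switching cost couples consecutive epochs. Second, the controller rounds a fractional solution at random. Third, it acts on predicted prices, whereas the optimum knows the actual ones.

The proof in [1], the only one we know, treats these separately. It divides time into switching phases, bounds an integrality gap term by term, derives a dynamic regret bound, and multiplies two ratios that pass through fractional solutions. Two steps of this combination also have gaps, which we describe at the end of Section IV.

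In this note, we first observe that the rounded decision is itself tested against a switching budget before it is played. This bounds the switching cost epoch by epoch, so neither the phases nor the rounding need to be examined.

Then, we observe that the predictor is a moving average whose absolute error telescopes. This replaces the regret analysis and gives the stated exponent directly.

Finally, we compare the played decision with the offline decision of the same epoch. One chain of four inequalities then proves the theorem, under Assumptions 1–3 and the condition (12) on $\epsilon_3$ in Section IV.

## II. System Model and Problem Formulation

### A. System Settings and Models

The model is that of [1]. There are $T$ epochs and a fixed finite collection of networks, edges and devices. In epoch $t$, network $k$ has edges $j\in\mathcal E_k$ and serves devices $i\in\mathcal U_{kt}$. The inputs in Table I are nonnegative. We call $a_{ijkt}$ and $b_{jkt}$ the *prices*; they are the only inputs not known at decision time.

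**TABLE I: Summary of Notations**

| Input | Description |
|---|---|
| $d_{ikt}$, $D_{kt}$ | Data volume of device $i$; the total $\sum_i d_{ikt}$ |
| $a_{ijkt}$, $b_{jkt}$ | Device-to-edge price; edge-to-cloud price |
| $m_t$, $c_t$ | Model size; unit processing cost in the cloud |
| $p_{jkt}$, $o_{jkt}$, $s_{jkt}$ | Local update, operation and activation costs |
| $q_0$, $R=r_0\ln(1/\varepsilon_0)$ | Positive convergence constants |

**Control Decisions:** A decision $I_t=(\boldsymbol x_t,\boldsymbol y_t,\eta_t)$ specifies the data routing, the active edges and the local accuracy. It is *feasible* if

$$\sum_i x_{ijkt}\le y_{jkt}D_{kt}\quad\forall j,k,\tag{1}$$

$$\sum_j x_{ijkt}\ge 1\quad\forall i,k,\tag{2}$$

$$x_{ijkt}\in[0,1],\qquad y_{jkt}\in\{0,1\},\qquad \eta_t\in(0,1).\tag{3}$$

**Costs:** The non-switching cost has four terms, for transfer, aggregation, local computation and operation:

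$$C^t_{\neg S}(I_t)=\sum_{k,j}\Big[\sum_i x_{ijkt}d_{ikt}a_{ijkt}+\frac{Rm_t(b_{jkt}+c_t)}{1-\eta_t}\,y_{jkt}+z_{jkt}+o_{jkt}y_{jkt}\Big],$$

where $z_{jkt}=p_{jkt}\big(\sum_i x_{ijkt}\big)q_0R\log_2(1/\eta_t)/(1-\eta_t)$. The switching cost is $C_S^t=\sum_{k,j}s_{jkt}[y_{jkt}-y_{jk,t-1}]^+$, with $\boldsymbol y_0=\boldsymbol 0$.

### B. Problem Formulations

A feasible sequence $\boldsymbol I=(I_t)$ costs $\mathcal P(\boldsymbol I)=\sum_t(C^t_{\neg S}+C^t_S)$. The offline optimum $\mathcal P^*$ is the infimum of this cost. Replacing the prices by their predictions $\widehat a,\widehat b$ turns $C^t_{\neg S}$ into $\widehat C^t_{\neg S}$.

We write $\bar{\boldsymbol I}=(\bar I_t)$ for the online output, which is $\bar{\boldsymbol I}_\wedge$ in [1] and, as there, is taken to be feasible. The quantity to bound is $E[\mathcal P(\bar{\boldsymbol I})]/\mathcal P^*$.

## III. The Algorithms

We recall the three algorithms of [1], without modification.

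### A. Online Control Algorithm

Algorithm 1 has parameters $\zeta_1,\zeta_2>0$. It considers a change of edges once the predicted non-switching cost accumulated since the last switch is at least $\zeta_2$ times the cost of that switch. It then minimizes $\widehat C^t_{\neg S}$ over fractional $\boldsymbol y_t$, subject to (1), (2) and

$$C^t_S\le\zeta_1\widehat C^t_{\neg S}.\tag{4}$$

Algorithm 2 rounds the result to $\bar{\boldsymbol y}_t$ by randomized pairwise rounding. With $\bar{\boldsymbol y}_t$ fixed, Algorithm 1 solves the same problem again, *including* (4), and adopts the solution if one exists. In all other cases it keeps $\bar{\boldsymbol y}_t=\bar{\boldsymbol y}_{t-1}$ and optimizes only $\boldsymbol x_t$ and $\eta_t$.

Thus in each epoch either the played decision satisfies (4), or no edge changes and the switching cost is zero. As long as the predictions are nonnegative, which Lemma 1 ensures, we have

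$$C^t_S(\bar{\boldsymbol I})\le\zeta_1\widehat C^t_{\neg S}(\bar I_t)\quad\text{for every }t.\tag{5}$$

### B. Learning-Based Prediction Algorithm

Algorithm 3 treats each price $\sigma_t$ separately. Let $g_t\ge0$ be the coefficient of that price in $C^t_{\neg S}(\bar I_t)$:

$$g_t=d_{ikt}\bar x_{ijkt}\ \text{ for }\sigma_t=a_{ijkt},\qquad g_t=\frac{Rm_t\bar y_{jkt}}{1-\bar\eta_t}\ \text{ for }\sigma_t=b_{jkt}.$$

While a device is absent, its prices are held fixed and have $g_t=0$. The algorithm takes a gradient step of size $\lambda$ on $f_t(\sigma)=g_t^2(\sigma_t-\sigma)^2$, that is,

$$\widehat\sigma_{t+1}=\widehat\sigma_t+2\lambda g_t^2(\sigma_t-\widehat\sigma_t).\tag{6}$$

We write $\Phi$ for the sum of $\sum_t g_t|\sigma_t-\widehat\sigma_t|$ over all prices.

## IV. Performance Analysis

The proof is the following chain, valid on every run and for every feasible $\boldsymbol I$. Its constants are defined below.

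$$\mathcal P(\bar{\boldsymbol I})\le\sum_t\big[\widehat C^t_{\neg S}(\bar I_t)+C^t_S(\bar{\boldsymbol I})\big]+\Phi\tag{7}$$

$$\le(1+\zeta_1)\sum_t\widehat C^t_{\neg S}(\bar I_t)+\Phi\tag{8}$$

$$\le(1+\zeta_1)\,\epsilon_2'\sum_t\widehat C^t_{\neg S}(I_t)+\Phi\tag{9}$$

$$\le(1+\zeta_1)\,\epsilon_2'\,(\alpha+\beta)\,\mathcal P(\boldsymbol I)+\Phi.\tag{10}$$

Step (7) holds because the cost is affine in the prices, with coefficients $g_t$. Step (8) is (5), step (9) is the defining property of $\epsilon_2'$, and step (10) is Lemma 2. Lemma 1 bounds $\Phi$.

**Assumption 1:** Each price and its initial prediction lie in $[0,B]$, where $B>0$ is $a_{\max}$ or $b_{\max}$. On this interval $|f_t'|\le F$, for a constant $F$.

**Assumption 2:** Each price has a drift bound $V\ge\max\{1,\sum_t|\sigma_{t+1}-\sigma_t|\}$ with $V^{1/4}T^{3/4}=\mathcal O(T^{\epsilon_1})$, where $\epsilon_1<1$. Its step size is $\lambda=\Theta(\sqrt{V/T})$.

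**Assumption 3:** Every epoch has a device. The unit of cost is such that $Rm_t(b+c_t)\ge1$ for every actual or predicted edge-to-cloud price $b$ of epoch $t$.

Assumption 1 contains the two assumptions of [1]. Assumption 2 is the setting of its Lemma 1, whose proof also needs $\lambda$ of this exact order and $V$ bounded below. Assumption 3 is used tacitly in its Appendices C and D, which bound the number of active edges by the cost and take $\mathcal P^*=\Omega(T)$. Some normalization is unavoidable, since $\epsilon_3$ scales with the unit of cost and the competitive ratio does not.

The constants in the theorem of [1] are

$$\epsilon_2=\epsilon_2'\big(1+\max\{\zeta_1,1/\zeta_2\}\big),\qquad\epsilon_3=(1+1/\zeta_1)\max\{\kappa_1,\dots,\kappa_4\}.$$

**The constant $\epsilon_2'$:** In [1], this is the largest ratio of the maximum to the minimum of $\widehat C^t_{\neg S}$ within an epoch. We use only the consequence

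$$\widehat C^t_{\neg S}(\bar I_t)\le\epsilon_2'\,\widehat C^t_{\neg S}(I_t)\quad\text{for all }t\text{ and all feasible }I_t,\tag{11}$$

and we allow any $\epsilon_2'\ge1$ that satisfies it on every run. This freedom is useful, because the literal maximum is infinite as $\eta_t\to1$. In contrast, (11) holds with a finite constant whenever the inputs are bounded and the played $\bar\eta_t$ stay in a compact subinterval of $(0,1)$. Its left side is then bounded, and $\widehat C^t_{\neg S}(I_t)\ge1$ by Assumption 3.

**The constant $\epsilon_3$:** No values are assigned to the $\kappa_i$ in [1]. Each arises by bounding one term of the predicted cost per active edge, then multiplying by a rounding factor $\mu>1$. Hence $\kappa_1\ge\mu\alpha$ and $\kappa_2\ge\mu\beta$, where

$$\alpha=\sup D_{kt}d_{ikt}\widehat a_{ijkt},\qquad\beta=\sup Rm_t(\widehat b_{jkt}+c_t)\ge1.$$

The suprema run over all indices and runs, and are finite because the $\kappa_i$ are constants. We use only

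$$\epsilon_3>\alpha+\beta.\tag{12}$$

This follows from *either* of two conditions:

- (i) $\zeta_1\le1$, for then $\epsilon_3\ge2\mu\max\{\alpha,\beta\}$;
- (ii) $\max_i\kappa_i\ge\alpha+\beta$.

The argument in Appendix C of [1] relies on *both*. It draws the factor $1+1/\zeta_1$ from (4), which supplies $1+\zeta_1$. It also uses $\max_i\kappa_i$ to bound the sum of the four terms. Since the $\kappa_i$ are unspecified upper bounds, (ii) can be arranged for every $\zeta_1$. Under (i), which includes the value $\zeta_1=0.5$ used in [1], the smallest termwise values suffice. If one insists on those smallest values when $\zeta_1>1$, then (12) may fail, and in that case we prove the bound only with $2\epsilon_3$ in place of $\epsilon_3$.

**Lemma 1.** *Under Assumptions 1 and 2, for all large $T$, the predictions of each price stay in $[0,B]$. Moreover, for every fixed $\theta>0$,*

$$\sum_t g_t|\sigma_t-\widehat\sigma_t|\le\theta T+\frac{B(B+V)}{2\theta\lambda}=\theta T+\mathcal O(T^{2\epsilon_1-1}).$$

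*Proof.* See Appendix A. □

**Lemma 2.** *Under Assumption 3, every feasible $I_t$ satisfies $\widehat C^t_{\neg S}(I_t)\le(\alpha+\beta)\,C^t_{\neg S}(I_t)$.*

*Proof.* See Appendix B. □

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\epsilon_2'$ satisfies (11). For all $\zeta_1,\zeta_2>0$ and every fixed $\delta>0$, every run satisfies*

$$\frac{\mathcal P(\bar{\boldsymbol I})}{\mathcal P^*}\le(1+\zeta_1)\,\epsilon_2'\,(\alpha+\beta)+\delta+\mathcal O\big(T^{2(\epsilon_1-1)}\big),\tag{13}$$

*with an implied constant that depends on $\delta$ but not on the run. In particular, if $\epsilon_3$ satisfies (12), then*

$$\frac{E[\mathcal P(\bar{\boldsymbol I})]}{\mathcal P^*}\le\epsilon_2\epsilon_3+\mathcal O\big(T^{2(\epsilon_1-1)}\big).$$

*Proof.* See Appendix C. □

The last display is Theorem 1 of [1]. The following two remarks are not needed for the proof. They explain why we do not follow the original route.

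**The exponent:** The last step in [1] multiplies $\epsilon_3+\mathcal O(T^{\epsilon_1-1})$ by $\epsilon_2+\mathcal O(T^{\epsilon_1-1})$. The cross terms have order $T^{\epsilon_1-1}$, which exceeds the stated remainder. Our Lemma 1 reaches the stated order by paying a small linear term, which fits in the slack of (12).

**Unused edges:** Inequality (15a) of [1] asserts that the relaxed optimum at predicted prices exceeds the one at actual prices by only a sublinear amount. This can fail, because (6) never updates the price of an unused edge.

For example, take one device with $d=1$ and two edges with equal positive $p$ and $o$. Let $s=b=\widehat b=0$ and $Rmc=1$. Let the actual prices $a$ be constantly $(M,0)$, with initial predictions $(M,2M)$. The controller always uses the first edge, and no prediction ever changes. The two optima are $(M+C)T$ and $CT$, with $C$ independent of $M$.

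In this example (11) holds with $\epsilon_2'=1$, the competitive ratio is $1+M/C$, and $\alpha=2M$. So the linear dependence on $\alpha$ in (13) cannot be removed.

## V. Related Work

We group the closest work by the part of the proof that it concerns.

**Online Edge Provisioning:** The model, the algorithms and the statement of the theorem are due to Jin et al. [1]. Zhang et al. [2] earlier analyzed lazy switching through the ratio of the largest to the smallest non-switching cost, and step (9) is their idea. The pairwise rounding comes from Gandhi et al. [3]. Bounding costs per active edge, as in Lemma 2, follows Appendix C of [1].

We apply that last estimate to the offline decision, where it pays for the mispredicted prices of unused edges. No property of the rounding distribution enters our proof.

**Online Prediction:** Zinkevich [4] introduced the regret analysis of online gradient descent on which the prediction bound of [1] is patterned. Zhou et al. [5] combined gradient-based prediction with online provisioning of edge servers. Mokhtari et al. [6] bounded the tracking error for strongly convex losses by contraction and telescoping.

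Lemma 1 is a scalar form of the argument in [6]. Our losses have curvature $2g_t^2$, which may vanish, so we keep that weight in the sum and treat small weights separately.

## VI. Conclusion

Under Assumptions 1–3 and the conditions (11) and (12) on the constants, the competitive ratio of [1] follows from a per-epoch switching budget, a per-epoch cost comparison, and a telescoping prediction error. The bound holds on every run. It also remains valid for any rounding rule or laziness test, provided that the output is feasible and satisfies (5), (11) and the assumptions.

## Appendix

### A. Proof of Lemma 1

*Proof.* One endpoint of $[0,B]$ is at distance at least $B/2$ from $\sigma_t$. Evaluating $|f_t'|\le F$ there gives $g_t^2\le F/B$. Assumption 2 gives $V=\mathcal O(T^{4\epsilon_1-3})$, so $\lambda\to0$. Hence $h_t:=2\lambda g_t^2\le1$ for all $t$ once $T$ is large. By (6), $\widehat\sigma_{t+1}$ is then a convex combination of $\widehat\sigma_t$ and $\sigma_t$, so it stays in $[0,B]$.

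Put $e_t=|\sigma_t-\widehat\sigma_t|\le B$, and set $\sigma_{T+1}=\sigma_T$. By (6),

$$e_{t+1}\le(1-h_t)e_t+|\sigma_{t+1}-\sigma_t|.$$

Summing over $t$ gives $2\lambda\sum_t g_t^2e_t\le B+V$.

If $g_t\le\theta/B$, then $g_te_t\le\theta$. Otherwise $g_te_t\le(B/\theta)g_t^2e_t$. Therefore

$$\sum_t g_te_t\le\theta T+\frac{B(B+V)}{2\theta\lambda}.$$

Since $V\ge1$, the last term is $\mathcal O(\sqrt{VT})=\mathcal O(T^{2\epsilon_1-1})$. □

### B. Proof of Lemma 2

*Proof.* Let $Y=\sum_{k,j}y_{jkt}$. Let $A$ be the actual aggregation cost of $I_t$, and let $W$ be its cost of local computation and operation, which does not involve the prices. Assumption 3 gives $Y\le Y/(1-\eta_t)\le A$.

By (1), the predicted cost of transfer to edge $j$ is at most $y_{jkt}D_{kt}\max_i d_{ikt}\widehat a_{ijkt}\le\alpha y_{jkt}$. Using $\beta\ge1$ in the last step, we get

$$\widehat C^t_{\neg S}(I_t)\le\alpha Y+\frac{\beta Y}{1-\eta_t}+W\le(\alpha+\beta)A+W\le(\alpha+\beta)\,C^t_{\neg S}(I_t).\qquad\square$$

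### C. Proof of Theorem 1

*Proof.* Let $n$ be the number of prices. Lemma 1 with $\theta=\delta/n$ gives $\Phi\le\delta T+\mathcal O(T^{2\epsilon_1-1})$.

By (1) and (2), every feasible decision activates an edge, so Assumption 3 gives $\mathcal P^*\ge T$. Taking the infimum over $\boldsymbol I$ in (7)–(10) and dividing by $\mathcal P^*$ proves (13).

Under (12), choose $\delta=\epsilon_3-\alpha-\beta>0$. Since $1\le(1+\zeta_1)\epsilon_2'\le\epsilon_2$, the constant in (13) is at most $\epsilon_2(\alpha+\beta+\delta)=\epsilon_2\epsilon_3$. The bound holds on every run, and hence in expectation. □
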